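\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Question}{Q}
\newtheorem{Answer}{A}

\newcommand{\ms}[1]{\{\!\!\{ #1 \}\!\!\}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}

\title{Layer Exchange: a Short Proof that\\ Injective UniGNNs Match 1-GWL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hypergraph neural networks are commonly assessed by the pairs of hypergraphs
that they can tell apart. Huang and Yang proved that a UniGNN with injective
aggregation and injective readout separates every pair separated by the
1-dimensional Generalized Weisfeiler-Leman test (1-GWL). The usual proofs of such
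results maintain a correspondence between vertex features and test labels.
In this paper, we give a one-paragraph exchange argument that needs no such
correspondence: any network separating two hypergraphs can be turned into the
injective one, a stage at a time, without losing the separation. The argument
proves the full theorem at every sufficient depth. It also yields the matching
upper bound and the local version.
\end{abstract}

\section{Introduction}

Hypergraphs describe relations that involve several entities at once. The UniGNN
framework of Huang and Yang~\cite{HY} learns from them by sending messages from
vertices to hyperedges and back. Its main theorem says that injective aggregation
and readout suffice to match 1-GWL, a variant of B\"oker's color refinement for
hypergraphs~\cite{Boker}.

For graphs, the connection between message passing and the Weisfeiler-Leman test
is due to Xu et al.~\cite{Xu} and Morris et al.~\cite{Morris}; see~\cite{Grohe} for
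a survey. Analogous theorems now cover simplicial and cell
complexes~\cite{BodnarS,BodnarC}, further hypergraph architectures~\cite{HIN} and
graded posets~\cite{Choi}.

The proofs known to us take two forms. Xu et al.~\cite[Theorem~3]{Xu} inductively
construct an injection from labels to features, and Huang and Yang adapt this to
two-stage aggregation. The construction has to be carried through the nested
multisets in each round. The other form, which is the shortest we know, shows
inductively that vertices with equal features have equal labels, as in Bodnar et
al.~\cite{BodnarS,BodnarC}. It avoids the injection, but the implication must still
be transferred from vertices to neighborhoods and finally to histograms. Both
forms analyze the network and the test side by side, which suggests a question:

\textit{Can the theorem be proved without tracking the labels of the test?}

\paragraph{Contributions}
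We divide this question into two parts.

\begin{Question}
Which property of 1-GWL does the theorem depend on?
\end{Question}
\begin{Question}
Do the upper bound and the local version need arguments of their own?
\end{Question}

Our answers are as follows.

\begin{Answer}
Only that 1-GWL is itself a message-passing procedure. By exchanging one stage at
a time, we show that an injective network separates whatever any such procedure of
the same depth separates.
\end{Answer}
\begin{Answer}
They do not. The upper bound follows by giving the test the role of the injective
network, and the local version by restricting the readout.
\end{Answer}

The results of Section~\ref{sec:power} are those of~\cite{HY}, with the depth made
explicit. Our contribution is their proof, which relies on no cited result.

\section{Preliminaries}

\subsection{Notations}

A hypergraph $H=(V,\E)$ has a finite vertex set $V$ and a set $\E$ of non-empty
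subsets of $V$. We write $E_i$ for the set of hyperedges containing $i$, and call
$i$ \textit{isolated} if $E_i=\emptyset$. Double braces denote multisets. For a
function $g$ and a multiset $S$, put $g[S]=\ms{g(s)}_{s\in S}$. Two hypergraphs
$H_1=(V_1,\E_1)$ and $H_2=(V_2,\E_2)$ are fixed throughout.

\subsection{Hypergraph Neural Networks}

\paragraph{General networks}
A \textit{network} $\A$ of depth $L$ is a list of functions $a_1,\dots,a_{L+1}$,
called its \textit{stages}. The first $L$ are its \textit{layers} and the last is
its \textit{readout}. Starting from $x_i^0=0$, it computes
\begin{equation}\label{eq:net}
\begin{cases}
x_i^{t}=a_t\bigl(x_i^{t-1},\ \ms{\,\ms{x_j^{t-1}}_{j\in e}\,}_{e\in E_i}\bigr),
   & 1\le t\le L,\\[3pt]
\A(H)=a_{L+1}\bigl(\ms{x_i^L}_{i\in V}\bigr).
\end{cases}
\end{equation}
Stages may take values in any sets, and need only be defined on the inputs they
receive on $H_1$ and $H_2$. We say that $\A$ \textit{separates} if
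$\A(H_1)\ne\A(H_2)$. We call $\A$ \textit{injective} if each stage is injective on
the set of all inputs it receives on the two hypergraphs together.

As in~\cite{HY}, all vertices start with the same feature. Calling it $0$ loses
nothing: for another constant, let the first stage read $0$ as that constant. This
does not affect injectivity.

\paragraph{UniGNNs}
A UniGNN is a vector-valued network whose layers have the form
\begin{equation}\label{eq:uni}
a(x,M)=\phi_2\bigl(x,\phi_1[M]\bigr).
\end{equation}
The functions $\phi_1,\phi_2$ may vary with the layer, and any activation is
counted as part of $\phi_2$. If both are injective, so is $a$: undoing $\phi_2$
gives $x$ and $\phi_1[M]$, and undoing $\phi_1$ on each element gives $M$.

\section{Layer Exchange: One Lemma for Both Bounds}

Our only tool makes no reference to an isomorphism test.

\begin{lemma}[Exchange]\label{lem}
If some network of depth $L$ separates, then every injective network of depth $L$
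separates.
\end{lemma}

The idea is that an injective stage discards nothing. It can therefore take the
place of any other stage, whose work is postponed to the stage that follows. All
proofs are in Appendix~\ref{app}.

\section{How Powerful are Injective UniGNNs?}\label{sec:power}

\subsection{The Test as a Network}

The 1-GWL labels of~\cite{HY} are defined by $l_i^0=0$ and
\begin{equation}
l_i^{t+1}=\ms{\,(l_i^t,\ms{l_j^t}_{j\in e})\,}_{e\in E_i}.
\end{equation}
The test \textit{distinguishes $H_1$ and $H_2$ at iteration $T$} if
$\ms{l_i^T}_{i\in V_1}\ne\ms{l_i^T}_{i\in V_2}$. One iteration is precisely the
layer
\begin{equation}
w(x,M)=\ms{(x,S)}_{S\in M}.
\end{equation}

\subsection{Separating Power of UniGNNs}

We first record the upper bound, which is Proposition~2 of~\cite{HY}.

\begin{proposition}\label{prop}
If a UniGNN $\A$ of depth $L$ has $\A(H_1)\ne\A(H_2)$, then 1-GWL distinguishes
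$H_1$ and $H_2$ at iteration $L$.
\end{proposition}

The main result, Theorem~1 of~\cite{HY}, is the converse for injective UniGNNs.

\begin{theorem}\label{thm}
Suppose that 1-GWL distinguishes $H_1$ and $H_2$ at iteration $T$. Then
$\A(H_1)\ne\A(H_2)$ for every UniGNN $\A$ of depth $L\ge T$ that meets both
conditions below.
\begin{enumerate}
\item \textbf{Local Level.} In each layer, $\phi_1$ and $\phi_2$ are injective.
\item \textbf{Global Level.} The readout is injective.
\end{enumerate}
\end{theorem}

Without the second condition we still obtain a local statement.

\begin{corollary}\label{cor}
Let $U_1\subseteq V_1$ and $U_2\subseteq V_2$ satisfy
$\ms{l_i^T}_{i\in U_1}\ne\ms{l_i^T}_{i\in U_2}$. Every UniGNN of depth $L\ge T$
meeting the Local Level condition has
$\ms{x_i^L}_{i\in U_1}\ne\ms{x_i^L}_{i\in U_2}$.
\end{corollary}

Corollary~1 of~\cite{HY} concerns subtrees of incidence graphs. It is obtained by
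taking $U_1,U_2$ to be their roots, whether single vertices or hyperedges. If the
subtrees are instead treated as hypergraphs, take their whole vertex sets.

\section{Discussion}

\paragraph{Comparison to Earlier Proofs.}
An inductive comparison has three tasks. It relates features to labels in each
round, through two levels of multisets. It passes from that relation to
histograms. To cover $L>T$, it also shows that a difference at iteration $T$
survives the later rounds. Here a single exchange step serves for the layers and
the readout alike, and extra depth is handled by layers that do nothing. The proof
of Theorem~\ref{thm} never compares two vertices and never uses the formula for
$w$. The second induction, which~\cite{HY} needs for the upper bound, also
disappears. What remains in common with earlier proofs is the inversion of an
injective map and one induction, here in the form of an extremal choice.

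\paragraph{Origin of the Ideas.}
Geerts, Mazowiecki and P\'erez~\cite{GMP} treat the Weisfeiler-Leman test as a
message-passing network, and then compare it with other networks by induction on
labelings. Merging a vertex-wise map into an adjacent layer appears in the design
of GIN~\cite{Xu} and in~\cite[Lemma~4.4]{GSV}. That a procedure which forgets nothing
can simulate any other is the familiar full-information principle of distributed
computing; see, e.g.,~\cite{Linial}. Exchange arguments are standard for greedy
algorithms~\cite[Chapter~4]{KT}. We are not aware of an earlier proof of
Theorem~\ref{thm}, or of its graph analogue, that combines these ideas.

\paragraph{Effect of Depth.}
The statement in~\cite{HY} leaves the depth implicit, and its proof reads out at
$L=T$. Our condition $L\ge T$ cannot be weakened: if $T$ is the first
distinguishing iteration, Proposition~\ref{prop} shows that no UniGNN of smaller
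depth separates.

\paragraph{Scope of Injectivity.}
The proof needs $\phi_1$, $\phi_2$ and the readout to be injective only on the
arguments that occur for $H_1$ and $H_2$. It therefore applies under injectivity on
any larger domain. It assumes nothing about countability, degrees or hyperedge
sizes, and isolated vertices are allowed.

\section{Conclusion}

We have derived the expressive power of UniGNNs from one exchange lemma. The lemma
uses only the fact that a stage can apply a function to the features it reads, so
the same proof is available for other message-passing schemes with this property.
Like the theorem itself, it does not address whether training finds injective
stages.

\appendix

\section{Proofs}\label{app}

\subsection{Proof for Lemma~\ref{lem}}

\begin{proof}
Let $\A$ be injective of depth $L$. Among the separating networks of depth $L$,
choose $\B$ to share the longest initial list of stages with $\A$. Suppose
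$\B\ne\A$, and let $a$ in $\A$ and $b$ in $\B$ be the first stages that differ.
They receive the same inputs, and $a$ is injective on these inputs, so $b=g\circ a$
on them for some function $g$. Replace $b$ by $a$ in $\B$, and let the next stage,
if there is one, first apply $g$ to every feature it reads. That stage returns the
same values as before, so the two outputs are unchanged. If there is no next
stage, the two new outputs differ because their images under $g$ do. Either way we
have a separating network that shares a longer initial list with $\A$, a
contradiction. Hence $\A=\B$, and $\A$ separates.
\end{proof}

Written out, the modification of the next stage $c$ is
$(x,M)\mapsto c\bigl(g(x),\ms{g[S]}_{S\in M}\bigr)$ for a layer and
$S\mapsto c(g[S])$ for the readout.

\subsection{Proof for Proposition~\ref{prop}}

\begin{proof}
By Lemma~\ref{lem}, it suffices to check that the network with $L$ layers $w$ and
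the identity readout is injective. A non-empty value $w(x,M)$ displays both $x$ and
$M$. The empty value arises only at isolated vertices, and these all supply the
same input: $(0,\emptyset)$ in the first layer and $(\emptyset,\emptyset)$ in each
later one.
\end{proof}

\subsection{Proof for Theorem~\ref{thm}}

\begin{proof}
Take $T$ layers $w$, then $L-T$ idle layers $(x,M)\mapsto x$, then the identity
readout. This network has depth $L$ and outputs $\ms{l_i^T}_{i\in V}$, so it
separates. The two conditions make $\A$ injective, as noted after~\eqref{eq:uni}.
By Lemma~\ref{lem}, $\A$ separates.
\end{proof}

\subsection{Proof for Corollary~\ref{cor}}

\begin{proof}
In~\eqref{eq:net}, let every readout on $H_k$ receive $\ms{x_i^L}_{i\in U_k}$, for
$k=1,2$, and give the UniGNN the identity readout. The proofs of Lemma~\ref{lem}
and Theorem~\ref{thm} apply unchanged, since neither uses that the readout sees
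every vertex.
\end{proof}

\end{document}
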